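# Tight Query Bounds for Learning Separating Automata with Regular Care Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laumen, Snel and Vaandrager showed that a minimal DFA separating two languages $L_1$ and $L_2$ can be learned with $2^{O(N\log N)}$ membership and validity queries, where $N$ is its number of states. We improve this bound in terms of the state complexity $d$ of the care set $L_1\cup L_2$, which the learner is not told. Our algorithm asks fewer than $2dN$ validity queries and $2^{O(dN)}$ membership queries. Over a fixed alphabet of at least four letters, the optimal total is $2^{\Theta(N\min\{d,\log N\})}$. For every fixed $d$, the algorithm finds a separating DFA with at most $(1+\varepsilon)N$ states using only $N^{O(1/\varepsilon)}$ queries, and the order of this exponent is optimal. It finds an exactly minimal DFA with polynomially many queries for every regular care set for which any learner does. These care sets include all group languages and all languages closed under inserting letters.

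## 1 Introduction

A DFA is a *separator* for disjoint languages $L_1,L_2\subseteq\Sigma^*$ if its language contains $L_1$ and avoids $L_2$. Only the words in the *care set* $D=L_1\cup L_2$ constrain it. Let $N$ be the least number of states of a separator, and let $k=|\Sigma|$. A learner looks for a separator of this size by questioning a teacher in two ways:

- A *membership query* is a word. The reply is $+$ on $L_1$, $-$ on $L_2$, and $\square$ outside $D$.
- A *validity query* is a DFA. The reply is "yes" for a separator, and otherwise a word of $D$ that the DFA misclassifies.

Learners for this setting were given by Grinchtein *et al.* [7], Leucker & Neider [13] and Moeller *et al.* [14]. Stan *et al.* [19] treat a richer teacher, without guaranteeing minimality. Chen *et al.* [5] learn a three-valued automaton with polynomially many queries and then minimise it, but they rely on the stronger containment queries. Papazov & Flammarion [15] showed that restricting the set of labelled inputs can rule out polynomial characteristic samples.

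The closest work is that of Laumen, Snel & Vaandrager [12]. Their main theorem says that, for regular $L_1$, the algorithm $L^{\#}_\square$ stops after $O(kN2^{kN\log N})$ membership queries and $2^{(k-1+o(1))N\log N}$ validity queries. They ask whether polynomially many queries suffice when both languages are regular.

For regular $L_1$ and $L_2$, we show how the cost depends on the care set. Let $d$ be the number of states of the minimal DFA for $D$. We give one algorithm, $L^{\mathrm{cert}}_\square$, whose only parameter is a slack $\varepsilon\ge0$. It terminates whenever a separator exists, and every DFA it submits has at most $(1+\varepsilon)N$ states. For a fixed alphabet we prove the following.

1. **Exact learning.** Fewer than $2dN$ validity queries and $2^{O(dN)}$ membership queries suffice (Theorem 1). For $k\ge4$ and $d\ge7$, the optimal total is $2^{\Theta(N\min\{d,\log N\})}$ (Corollary 2). So the order of the exponent in [12] can be lowered precisely when $d=o(\log N)$.
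2. **Nearly minimal separators.** For fixed $d$ and $0<\varepsilon\le1$, the total is $N^{O(1/\varepsilon)}$. For one seven-state care set we prove a matching lower bound (Theorem 3).
3. **Polynomial exact learning.** For $\varepsilon=0$ the algorithm is polynomial on every regular care set on which some learner is (Corollary 1). We give a structural condition that guarantees this. For classes of care sets with the usual closure properties, it yields a dichotomy between polynomial and $2^{\Theta(N)}$ (Theorem 4).

The algorithm rests on three ideas.

1. As in [5], we conjecture a three-valued automaton. On its own this gives a separator with up to $dN$ states.
2. In place of containment queries, we check a finite set of examples that rules out smaller separators. The use of such certificates goes back to Hegedüs [8] and Hellerstein *et al.* [9].
3. We show that a DFA that passes a small test can be rebuilt into a true separator with few or no extra states. This is the main new step. The tests generalise the W-method [6, 20], and the choice of a cheap layer in Lemma 5 resembles Baker's technique [3].

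Section 2 fixes notation. Section 3 describes and analyses the algorithm, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 Preliminaries

We assume $k\ge2$. Logarithms are binary and $\lambda$ is the empty word. All DFAs are complete, $|\mathcal A|$ is the number of states of $\mathcal A$, and $qx$ is the state reached from $q$ on the word $x$. Let $\mathit{DFA}(N)$ be the set of languages of DFAs with at most $N$ states. By [11], $|\mathit{DFA}(N)|\le2^{(k-1+o(1))N\log N}$.

An *instance* is a partial function $f\colon\Sigma^*\rightharpoonup\{+,-\}$, which we identify with its graph. It stands for $L_1=f^{-1}(+)$ and $L_2=f^{-1}(-)$, and its domain is the care set. We read "undefined" as $\square$. We write $N(f)$ for the least size of a separator and $f|_S$ for the restriction of $f$ to $S$.

**Definition 1 (Residual).** The *residual* $f/u$ is the partial function $v\mapsto f(uv)$. For a language $X$, put $X/u=\{v\mid uv\in X\}$. For a set $R$ of residuals, put $R/u=\{\rho/u\mid\rho\in R\}$. An instance is *regular* if it has finitely many residuals, that is, if $L_1$ and $L_2$ are regular.

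**Definition 2 (Coherence).** Two residuals are *apart* if some word, called a *witness*, gets $+$ from one and $-$ from the other. A set $R$ of residuals is *coherent* if no two of its members are apart.

If $R$ is coherent, then $\bigcup R$ is a partial function and every $R/u$ is coherent.

**Lemma 1.** *Suppose $f$ has $n$ residuals, its care set has $d$ residuals, and $N=N(f)$. Then $\max\{d,N\}\le n\le dN$, and every coherent set has at most $d$ members.*

*Proof.* The residuals of $f$ are the states of a separator, and their domains are the residuals of the care set $D$. The residual $f/u$ is determined by $D/u$ and the state that $u$ reaches in a minimal separator. Finally, distinct residuals with the same domain are apart. ∎

The next lemma is the closed cover construction of Paull & Unger [16].

**Lemma 2.** *Let $\Phi$ be a finite family of partial functions. Suppose some member extends $f$ and, for all $\phi\in\Phi$ and $a\in\Sigma$, some member extends $\phi/a$. Then $N(f)\le|\Phi|$.*

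*Proof.* Take $\Phi$ as the state set. Start in a member extending $f$, move from $\phi$ on $a$ to a member extending $\phi/a$, and accept in $\phi$ iff $\phi(\lambda)=+$. By induction, the state reached on $u$ extends $f/u$. ∎

We also need a table learner [1, 18] whose cost does not depend on the length of counterexamples. Bounds of this kind are known [4], and we include a short proof.

**Lemma 3.** *Let $F$ be a function on $\Sigma^*$ with values in a given set of size at most three. Using queries for values of $F$, one can maintain a conjecture with finitely many residuals, and update it whenever one is given a word on which it differs from $F$. Every update terminates. If $F$ has $n$ residuals, then each conjecture has at most $n$ residuals, there are at most $n-1$ updates, and $O(kn^3)$ queries are used in total.*

*Proof.* Use the observation table of Rivest & Schapire [18]. From a counterexample they construct words $w_0,\dots,w_m$ with $F(w_0)\ne F(w_m)$. Any $i$ with $F(w_i)\ne F(w_{i+1})$ yields one new column and at least one new state. A table with finitely many columns can always be closed. If $F$ has $n$ residuals, there are at most $n$ states and $O(kn^2)$ entries.

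To find $i$, query $w_0$ and $w_m$, and then try $t=1,2,4,\dots$ in turn. Keep the set of functions with at most $t$ residuals that agree with all answers so far. It has at most $3^tt^{kt}$ members, and we double $t$ when it becomes empty. Otherwise, choose for each $w_i$ a most frequent value over the set. These values differ at $0$ and $m$, hence at some $i$ and $i+1$. Query these two words. Either the answers differ and we are done, or one answer is not the chosen value and the set is at least halved.

The set cannot become empty once some function with at most $t$ residuals agrees with $F$ on all the $w_i$. So the search terminates, and it uses $O(kn\log(2n))$ queries if $F$ has $n$ residuals. ∎

## 3 The $L^{\mathrm{cert}}_\square$ Algorithm

Throughout this section, $f$ is the teacher's instance, $D$ is its care set, and $N=N(f)$.

### 3.1 Algorithm

**Definition 3 (Certificate).** An *$s$-certificate* for an instance $g$ is a finite set $S\subseteq\operatorname{dom}g$ with $N(g|_S)>s$.

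If $N(g)>s$, choosing one misclassified word for each language in $\mathit{DFA}(s)$ gives an $s$-certificate. For regular $g$, a smallest one is computable. Indeed, a word matters only through its label and the states it reaches in the finitely many DFAs with at most $s$ states.

The algorithm keeps four objects:

1. A *sample*, initially empty. It holds the words queried by the first two rules below and the teacher's counterexamples, with their values under $f$.
2. The least size $s$ of a DFA that agrees with the $+$ and $-$ entries of the sample. Always $s\le N$.
3. A conjecture $g$ for $f$, maintained by Lemma 3.
4. A conjecture $E$ for $D$, maintained by a second copy of Lemma 3.

We say there is a *conflict* if some entry of the sample disagrees with $g$ or with $E$. The algorithm works in rounds, and each round applies the following rules in order.

**Consistency rule.** If $\operatorname{dom}g\ne E$, query a word in their symmetric difference. Whatever the answer, there is then a conflict.

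**Certification rule.** While there is no conflict and $N(g)>(1+\varepsilon)s$, make a *pass*. A pass takes a smallest $s$-certificate $S$ for $g$. For $i=1,\dots,|S|$, it queries the $i$-th word of $S$ and the $i$-th word of $\Sigma^*$ in length-lexicographic order. It stops early if a conflict arises.

**Validity rule.** If there is no conflict, submit a minimal separator of $g$. Otherwise submit an $s$-state DFA that agrees with the $+$ and $-$ entries of the sample. On "yes", return the submitted DFA. On a counterexample, add it to the sample; its label is the opposite of the DFA's verdict.

**Refinement rule.** Take an entry of the sample that disagrees with $g$ or $E$, and use it to update that conjecture.

The last rule is always applicable. If there was no conflict before the validity query, the submitted DFA agreed with $g$ on $\operatorname{dom}g$, so $f$ and $g$ differ on the counterexample.

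*Example 1.* Consider the running example of [12]. Here $L_1$ consists of the words over $\{a,b\}$ in which both letters occur an even number of times, and $L_2$ consists of the words of odd length. Then $d=4$ and $N=2$. Once $g=f$, the 1-certificate $\{\lambda,a\}$ proves that the two-state parity automaton is minimal. In general, certificates must be far larger, as Section 4 shows.

### 3.2 Small Certificates

Fix a regular instance $g$ with at most $n$ residuals, whose domain has at most $d$ residuals. Choose three sets of words.

- $V$ contains one word $u$ for each residual $g/u$. So $|V|\le n$.
- $W$ contains one witness for each pair of residuals that are apart. So $|W|\le n^2$.
- $B$ contains one word for each pair of $d$-tuples $(\rho_i)$, $(\rho'_i)$ of residuals such that some $x$ satisfies $\rho_i/x=\rho'_i$ for all $i$. We take a shortest such $x$. So $\lambda\in B$ and $|B|\le n^{2d}$.

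A DFA $\mathcal A$ *passes* a set of words if it agrees with $g$ on all those in $\operatorname{dom}g$. For a set $U$ of words and a state $q$ of $\mathcal A$, put
$$R(U,q)=\{g/u\mid u\in U\text{ leads to }q\}.$$
We use three facts.

- **(F1)** If $\mathcal A$ passes $UW$, then each $R(U,q)$ is coherent. This is because $\mathcal A$ treats $uw$ and $u'w$ alike when $u$ and $u'$ both lead to $q$.
- **(F2)** $R(U,q)/x\subseteq R(Ux,qx)$.
- **(F3)** For coherent $R$ and any word $x$, there is $x'\in B$ with $R/x=R/x'$. This is because $|R|\le d$.

**Lemma 4.** *If $|\mathcal A|\le s$ and $\mathcal A$ passes $V\Sigma^{\le ds}W$, then $N(g)\le s$.*

*Proof.* For $0\le i\le ds$ let $R_i(q)=R(V\Sigma^{\le i},q)$. These sets increase with $i$ and are coherent by (F1). By Lemma 1, the $ds+1$ sums $\sum_q|R_i(q)|$ lie between $1$ and $ds$. So for some $i<ds$ we have $R_i(q)=R_{i+1}(q)$ for all $q$. By (F2), Lemma 2 applies to the functions $\bigcup R_i(q)$. ∎

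This test is large because it waits until no set grows. With words of $B$ in place of letters, it is enough to reach a layer in which few sets grow.

**Lemma 5.** *If $j\ge1$ and $\mathcal A$ passes $VB^jW$, then $N(g)\le(1+d2^d/j)\,|\mathcal A|$.*

*Proof.* For $0\le i\le j$ let $R_i(q)=R(VB^i,q)$. These sets are coherent and increase with $i$, so for each $q$ there are at most $d$ strict increases. Hence there is an $i<j$ for which at most $d|\mathcal A|/j$ states $q$ have $R_{i+1}(q)\ne R_i(q)$. Call these states *growing*. Let
$$\mathcal F=\{R_i(q)/x\mid q\text{ a state of }\mathcal A,\ x\in\Sigma^*\}.$$
This is a finite family of coherent sets. It is closed under $R\mapsto R/a$, and one of its members contains $g$. So Lemma 2 applies to the functions $\bigcup R$, where $R$ ranges over the inclusion-maximal members of $\mathcal F$.

It remains to count these members. By (F3) and (F2), every $R\in\mathcal F$ is contained in some $R_{i+1}(q')$. If $q'$ is not growing, that set equals $R_i(q')\in\mathcal F$, and a maximal $R$ must coincide with it. If $q'$ is growing, that set has at most $2^d$ subsets. So there are at most $|\mathcal A|+2^d\cdot d|\mathcal A|/j$ maximal members. ∎

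For many care sets, a bounded number of layers suffices with no extra states. The possible obstruction is a long path along which new constraints keep outlasting the old ones.

**Definition 4 (Relay).** A *relay* of length $h$ for a regular language consists of nonempty sets $P_1,\dots,P_h$ of its residuals and nonempty words $x_1,\dots,x_h$ such that:

1. for $t\le h$, the set $P_t/x_t$ has no greatest element under inclusion;
2. for $t<h$, $P_t/x_t\subseteq P_{t+1}$;
3. for $t<h$, $\bigcup(P_t/x_tx_{t+1})\ne\bigcup(P_{t+1}/x_{t+1})$.

The *relay depth* of the language is the supremum of the lengths of its relays, or $0$ if it has none.

**Lemma 6.** *Suppose $\operatorname{dom}g$ has finite relay depth $h$ and $\mathcal A$ passes $VB^hW$. Then $N(g)\le|\mathcal A|$.*

*Proof.* We grow a set $U$ of words, starting from $U=V$. Call a set $R$ of residuals *covered* if $\bigcup R\subseteq\bigcup R(U,q)$ for some $q$. A covered set stays covered, and every singleton is covered from the start.

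As long as some $R(U,q)/x$ is not covered, perform the following *step*. Pick such a $q$. Let $Y$ be the set of words of $U$ that lead to $q$, and let $R=R(U,q)$. For every $x\in B$ such that $R/x$ is uncovered at the beginning of the step, add $Yx$ to $U$.

We prove by induction on the steps that $U\subseteq VB^h$. Assume this holds at the beginning of the current step and of all earlier ones. By (F1), the sets $R$ of these steps are coherent. By (F3), after any of these steps its set $R/x$ is covered for *every* word $x$.

A word added in the current step has the form $vx_1\cdots x_m$ with $v\in V$, where $x_1,\dots,x_m\in B$ were appended in successively later steps. Let $R_t$ be the set $R$ of the step that appended $x_t$. Then:

- The set $R_t/x_t$ was uncovered when that step began. Since $R_t$ and all singletons were covered, $x_t\ne\lambda$ and $R_t/x_t$ has no greatest element.
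- For $t<m$, the step added all of $Yx_t$. These words lead to the state picked by the step that appended $x_{t+1}$. So $R_t/x_t\subseteq R_{t+1}$.
- When that later step began, $R_t/x_tx_{t+1}$ was covered and $R_{t+1}/x_{t+1}$ was not. So their unions differ.

For members of a coherent set, and for unions of such members, inclusion is equivalent to inclusion of domains. The sets $P_t=\{\operatorname{dom}\rho\mid\rho\in R_t\}$ and the words $x_t$ therefore form a relay. Hence $m\le h$, which completes the induction.

Each step enlarges some $R(U,q)$, so the process ends. At that point Lemma 2 applies to the functions $\bigcup R(U,q)$. ∎

Call a language $D$ *pumpable* if there is a $p\ge1$ such that $uv\in D$ implies $ux^pv\in D$ for all words $u,x,v$. Examples are the languages closed under inserting letters and the *group languages*, which are accepted by DFAs whose letters act as permutations. Finite unions and intersections of pumpable languages are pumpable. The pumpable regular languages are the class studied by Pin [17] as the polynomial closure of the group languages.

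**Lemma 7.** *Let $D$ be a language with $d$ residuals.*

1. *If the residuals form a chain under inclusion, or $D$ is defined by forbidding some pairs of consecutive letters, then its relay depth is $0$.*
2. *If $D$ is pumpable, then its relay depth is at most $2^d$.*

*Proof.* (1) For $P\ne\emptyset$ and $x\ne\lambda$, the set $P/x$ has a greatest element. This is clear for a chain. In the other case, $P/x$ has at most one nonempty member, determined by the last letter of $x$.

(2) Given a relay, let $U_t=\bigcup P_t$. Conditions 2 and 3 give $U_t/x_t\subsetneq U_{t+1}$. Suppose $U_i=U_j$ with $i<j$, and let $x=x_i\cdots x_{j-1}$. Then $U_i/x\subsetneq U_i$, and so $U_i/x^p\subseteq U_i/x\subsetneq U_i$. But pumpability gives $U_i\subseteq U_i/x^p$. So the $U_t$ are distinct, and there are at most $2^d$ of them. ∎

The chain case includes $D=\Sigma^{\le m}$, for which a polynomial learner is already known [10].

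### 3.3 Correctness and Query Complexity

**Proposition 1.** *If $f$ has a separator, then $L^{\mathrm{cert}}_\square$ terminates and returns a separator. Every DFA it submits has at most $(1+\varepsilon)N$ states, and it asks at most $|\mathit{DFA}(\lfloor(1+\varepsilon)N\rfloor)|$ validity queries.*

*Proof.* A pass that ends without conflict puts an $s$-certificate for $f$ into the sample, and so increases $s$. Since $s\le N$, each round is finite. A submitted DFA has at most $(1+\varepsilon)s$ states and agrees with all $+$ and $-$ entries of the sample. It therefore classifies all earlier counterexamples correctly, so no language is submitted twice. ∎

For $\varepsilon=0$ this retains the minimality guarantee and the validity bound of [12], with no regularity assumption. We now come to the main result.

**Theorem 1.** *Let $L_1$ and $L_2$ be regular. Suppose $D$ has $d$ residuals and $f$ has $n\le dN$ residuals. Then $L^{\mathrm{cert}}_\square$ asks fewer than $2n$ validity queries and at most $6nK+O(kn^3)$ membership queries, where $K$ may be taken to be any of the following:*

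- *(a)* $|\mathit{DFA}(N)|$;
- *(b)* $n^3k^{dN+1}$;
- *(c)* $n^{3+2d\lceil d2^d/\varepsilon\rceil}$, *if* $\varepsilon>0$;
- *(d)* $\max\{k^{2d},\,n^{3+2dh}\}$, *if $D$ has finite relay depth $h$.*

*Proof.* Every round but the last updates $g$ or $E$. By Lemma 3 there are at most $(n-1)+(d-1)+1<2n$ rounds, each with one validity query. The table learners and the consistency rule use $O(kn^3)$ membership queries.

At most $N-1$ passes end without conflict, and at most one per round ends with a conflict. So there are fewer than $3n$ passes, and it suffices to show that each asks at most $2K$ queries.

A pass asks at most $2|S|$ queries. When it begins, $s\le N$ and $N(g)>(1+\varepsilon)s$. Moreover, $g$ has at most $n$ residuals and $\operatorname{dom}g=E$ has at most $d$. Below, each test set is understood to be intersected with $\operatorname{dom}g$.

- (a) This is the bound noted after Definition 3.
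- (b) By Lemma 4, $V\Sigma^{\le ds}W$ is an $s$-certificate.
- (c) Let $j=\lceil d2^d/\varepsilon\rceil$. By Lemma 5, $VB^jW$ is an $s$-certificate.
- (d) If $E=D$, then $VB^hW$ is an $s$-certificate by Lemma 6. If $E\ne D$, the two languages differ on a word of length at most $2d-2$, as both have DFAs with at most $d$ states. That word is among the first $k^{2d}$ words of $\Sigma^*$, so the pass stops within $2k^{2d}$ queries. ∎

For a fixed care set, (b) gives $2^{O(N)}$ queries, (c) gives $N^{O(1/\varepsilon)}$ for $\varepsilon\le1$, and (d) gives $N^{O(1)}$. None of the bounds depends on the length of the counterexamples.

## 4 Optimality

### 4.1 Transcripts Are Certificates

Call a deterministic learner *$\varepsilon$-correct* if, on every regular instance $f$ and with every teacher, it returns a separator with at most $(1+\varepsilon)N(f)$ states. It may submit DFAs of any size.

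**Lemma 8.** *Suppose an $\varepsilon$-correct learner stops after $q$ queries on a regular instance $f$, and $N(f)>(1+\varepsilon)s$. Then $f$ has an $s$-certificate with at most $q$ words.*

*Proof.* Let $S$ consist of the counterexamples and the words that were answered $+$ or $-$. All the teacher's replies are also legal for the finite instance $f|_S$. So the returned DFA has at most $(1+\varepsilon)N(f|_S)$ states. It also has at least $N(f)$ states, and hence $N(f|_S)>s$. ∎

**Corollary 1.** *Let $D$ be regular. Suppose some $\varepsilon$-correct learner asks at most $q(N)$ queries on all instances with care set $D$ that have a separator with at most $N$ states. Then Theorem 1 also holds with $K=\max\{k^{2d},q(dN)\}$. In particular, if any such learner is polynomial on $D$, then so is $L^{\mathrm{cert}}_\square$.*

*Proof.* A pass with $E\ne D$ is bounded as in case (d). In a pass with $E=D$ we have $N(g)\le n\le dN$, and we apply Lemma 8 to $g$. ∎

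Our lower bounds use many small DFAs whose errors do not overlap, in the spirit of Angluin's approximate fingerprints [2].

**Lemma 9.** *Let $f$ be regular with care set $D$ and $N(f)>(1+\varepsilon)M$. Suppose there are $r$ DFAs with $M$ states, called decoys, such that no word of $D$ is misclassified by two of them. Then:*

1. *Every $\varepsilon$-correct learner asks at least $r$ queries on $f$.*
2. *Suppose a deterministic learner is told $D$, but submits and returns only DFAs within a factor $1+\varepsilon$ of the minimum size. Then it asks at least $r-1$ queries on some instance with care set $D$ that has an $M$-state separator.*

*Proof.* (1) An $M$-certificate contains an error of every decoy, so it has at least $r$ words. Apply Lemma 8.

(2) Let $f_i$ be the labelling of $D$ by the $i$-th decoy, and answer all queries according to $f$. As long as the replies are legal for some $f_i$, every submitted DFA has fewer than $N(f)$ states, so it has a counterexample under $f$. Each reply is illegal for at most one $f_i$. Likewise, the returned DFA errs on some word under $f$, so it separates at most one $f_i$. The learner therefore cannot stop while two of the $f_i$ remain. ∎

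### 4.2 Exact Learning

**Theorem 2.** *Let $k\ge4$, $d\ge7$ and $N\ge32$, and put $t=\min\{\lfloor(d-5)/2\rfloor,\lfloor\log N\rfloor-4\}$. There is an instance with a separator of at most $N$ states, and a care set with at most $d$ residuals, on which every $0$-correct learner asks at least $2^{tN/16}$ queries.*

*Proof.* We use the letters $\mathtt a,\mathtt b,\mathtt 0,\mathtt 1$; words with other letters lie outside the care set. Let $u=\lfloor(N-1)/2^{t+1}\rfloor$ and $m=2^tu$. Then $u\ge4$, $m\ge N/4$ and $2m+1\le N$.

*The instance.* Define a DFA $\mathcal G$ over $\{\mathtt b,\mathtt 0,\mathtt 1\}$ whose states are a rejecting sink and the pairs in $\{\mathtt 0,\mathtt 1\}^t\times\{1,\dots,u\}$. The components of a pair are its *name* and its *layer*.

- A bit $\beta$ takes $(\beta y,i)$ to $(y\beta,i)$.
- List the pairs as $q_1,\dots,q_m$ by nondecreasing layer. The letter $\mathtt b$ takes $q_j$ to $q_{j+1}$ for $j<m$.
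- All other transitions go to the sink. The initial state is $q_1$, and only $q_m$ accepts.

Powers of $\mathtt b$ reach and distinguish all $m+1$ states, so $\mathcal G$ is minimal. From any pair, the only $t$-bit word that avoids the sink is its name, and this word leads back to the same pair. Put
$$D=\{\mathtt b,\mathtt 0,\mathtt 1\}^*\cup\mathtt a^*\cup(\{\mathtt 0,\mathtt 1\}^t\mathtt a)^*,\qquad L_1=L(\mathcal G)\cup\{\mathtt a^{m-1}\},\qquad L_2=D\setminus L_1.$$
The third part of $D$ lies in $L_2$. A fresh initial state, $m-1$ counting states and $\mathcal G$ together accept $L_1$, so $N(f)\le2m+1\le N$.

The care set has at most $2t+5\le d$ residuals. There is one each for $\lambda$, for $\mathtt a^+$ and for dead words. There are $t$ for bit strings of lengths $1$ to $t$, and one for the other words over $\{\mathtt b,\mathtt 0,\mathtt 1\}$. The prefixes of the third part that contain $\mathtt a$ account for another $t+1$.

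*No separator has at most $m+1$ states.* Restricted to $\{\mathtt b,\mathtt 0,\mathtt 1\}$, such a separator would be isomorphic to $\mathcal G$. So each of its states, including the sink, has a loop of $t$ bits. Insert such a loop before each letter of the accepted word $\mathtt a^{m-1}$. The result is an accepted word of $L_2$, a contradiction.

*Decoys.* Reorder the pairs inside each of the layers $2,\dots,u-1$. Extend $\mathcal G$ by letting $\mathtt a$ follow the new order, and send $q_m$ and the sink to the sink. This DFA misclassifies only the word $y_1\mathtt a\cdots y_{m-1}\mathtt a$, where $y_j$ is the name of the $j$-th pair in the new order. Different orders give different words. Using $x!\ge x^{x/2}$, the number of decoys is
$$((2^t)!)^{u-2}\ge2^{tm/4}\ge2^{tN/16}.$$
Apply Lemma 9 with $M=m+1$. ∎

**Corollary 2.** *Fix $k\ge4$, and let $d\ge7$ and $N\ge32$. Consider the instances with a separator of at most $N$ states and a care set with at most $d$ residuals. The optimal worst-case number of queries of a $0$-correct learner on them is $2^{\Theta(N\min\{d,\log N\})}$. One learner attains this for all $N$ and $d$.*

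*Proof.* The lower bound is Theorem 2. For the upper bound, alternate the queries of $L^{\mathrm{cert}}_\square$ with those of a second learner, which always submits a smallest DFA that agrees with its counterexamples so far. This is essentially the validity rule of [12], and it stops within $|\mathit{DFA}(N)|$ queries. By Theorem 1(b), $L^{\mathrm{cert}}_\square$ stops within $2^{O(dN)}$ queries. ∎

### 4.3 Nearly Minimal Separators

The following care set is prefix closed and has seven residuals:
$$D_*=\{\mathtt a,\mathtt b,\mathtt c\}^*\cup\{\mathtt e,\mathtt 0,\mathtt 1,\mathtt c\}^*\cup\{\mathtt a,\mathtt 0,\mathtt 1,\mathtt c\}^*.$$

**Theorem 3.** *Let $0\le\varepsilon\le1/40$, let $N$ exceed an absolute constant, and put*
$$\ell=\left\lfloor\tfrac1{20}\min\{1/\varepsilon,\ N/\log N\}\right\rfloor,$$
*where $1/0=\infty$. There is an instance with care set $D_*$ and a separator of at most $N$ states on which every $\varepsilon$-correct learner asks at least $(N/30)^\ell$ queries. Hence the optimal number of queries for $D_*$ is*
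$$2^{\Theta(\min\{N,\ \varepsilon^{-1}\log N\})}.$$

*Proof.* The upper bound follows from Theorem 1(b) and (c). For the lower bound, let $w=\lfloor N/(10\ell)\rfloor$. Then $\ell\ge2$ and $w\ge N/(20\ell)\ge\log N$, so we can choose distinct words $p_1,\dots,p_\ell\in\{\mathtt 0,\mathtt 1\}^w$. With $X=(\mathtt c^w)^*$ and $Y=(\mathtt c^{2w})^*$, put
$$J=X\mathtt a\,(Y\mathtt b^wX\mathtt a)^\ell,\qquad J'=X\mathtt e\,(Yp_1X\mathtt e)\cdots(Yp_\ell X\mathtt e).$$
Let $L_1=J\cup J'$ and $L_2=D_*\setminus L_1$. Every word over $\{\mathtt a,\mathtt 0,\mathtt 1,\mathtt c\}$ lies in $L_2$.

The minimal DFA $\mathcal J$ of $J$ over $\{\mathtt a,\mathtt b,\mathtt c\}$ consists of:

- *short* $\mathtt c$-cycles $X_0,\dots,X_\ell$ of length $w$;
- *long* $\mathtt c$-cycles $Y_1,\dots,Y_\ell$ of length $2w$;
- for each $i\ge1$, a *corridor* of $w-1$ states from $Y_i$ to $X_i$;
- one accepting state and a sink.

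Each cycle is entered and left at its position $0$. The states are inequivalent, since those other than the sink have different shortest accepted words. Their number is
$$M=(4\ell+1)w-\ell+2\le5\ell w\le N/2.$$
The minimal DFA $\mathcal J'$ of $J'$ over $\{\mathtt e,\mathtt 0,\mathtt 1,\mathtt c\}$ has the same shape, with cycles $X'_i$ and $Y'_i$. Gluing the two along their first cycle gives a DFA for $L_1$, so $N(f)\le2M\le N$.

*Every separator has at least $M+w-1$ states.* Suppose a separator $\mathcal A$ has fewer. The states of $\mathcal A$ reachable over $\{\mathtt a,\mathtt b,\mathtt c\}$ map onto $\mathcal J$, compatibly with transitions and acceptance. Say that a $\mathtt c$-cycle of $\mathcal A$ *plays* a short or long cycle of $\mathcal J$ if it maps onto it. Its length is then a multiple of the length of the cycle it plays.

Each short or long cycle has a player: take any preimage of one of its states and read $\mathtt c$ repeatedly. Distinct cycles have distinct players. The corridor states and the accepting state have further preimages. These lie on no $\mathtt c$-cycle, because in $\mathcal J$ the letter $\mathtt c$ takes their images to the sink.

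One player of minimum possible length per cycle, together with these preimages, already accounts for $M-1$ states. A longer player, or one more $\mathtt c$-cycle of length at least $w$, would add at least $w$ states. So the $\mathtt c$-cycles of $\mathcal A$ of length at least $w$ are exactly $\ell+1$ short ones and $\ell$ long ones. They correspond bijectively to the $X_i$ and the $Y_i$, respectively. By the same argument, they also correspond bijectively to the $X'_i$ and the $Y'_i$.

For $1\le i\le\ell$, draw an arc from the player of $X_{i-1}$ to that of $Y_i$, and an arc from the player of $Y'_i$ to that of $X'_i$. No cycle has two incoming arcs, and the player of $X'_0$ has none. Only the player of $X_\ell$ lacks an outgoing arc. Hence the arcs lead from the player of $X'_0$ to that of $X_\ell$.

A power of $\mathtt c$ leads from the initial state to the player of $X'_0$. Each arc can be followed from any state of its source cycle. To do so, rotate with $\mathtt c$ to the preimage of position $0$, read $\mathtt a$ or $p_i$, and then read $\mathtt c$ until a $\mathtt c$-cycle is reached. From the player of $X_\ell$, a word in $\mathtt c^*\mathtt a$ is accepted. So $\mathcal A$ accepts a word over $\{\mathtt a,\mathtt 0,\mathtt 1,\mathtt c\}$, a contradiction.

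Since $\varepsilon M\le w/4<w-1$, we conclude that $N(f)>(1+\varepsilon)M$.

*Decoys.* Choose a permutation $\pi$ of $\{1,\dots,\ell\}$ and offsets $j_1,\dots,j_\ell\in\{0,\dots,2w-1\}$. Write $i_0=0$ and $i_t=\pi^{-1}(t)$. Extend $\mathcal J$, without adding states, as follows.

- The word $p_{\pi(i)}$ leads from position $j_i$ of $Y_i$ through the $i$-th corridor to position $0$ of $X_i$.
- For $1\le t\le\ell$, the letter $\mathtt e$ leads from position $0$ of $X_{i_{t-1}}$ to position $j_{i_t}$ of $Y_{i_t}$.
- From position $0$ of $X_{i_\ell}$, the letter $\mathtt e$ leads to the accepting state.
- All remaining transitions go to the sink.

Over $\{\mathtt a,\mathtt b,\mathtt c\}$ this DFA accepts $J$, and over $\{\mathtt e,\mathtt 0,\mathtt 1,\mathtt c\}$ it accepts $J'$. Its errors are therefore the words it accepts over $\{\mathtt a,\mathtt 0,\mathtt 1,\mathtt c\}$, namely
$$X\mathtt a\,(\mathtt c^{j_1}Yp_{\pi(1)}X\mathtt a)\cdots(\mathtt c^{j_\ell}Yp_{\pi(\ell)}X\mathtt a).$$
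Any such word determines $\pi$ and the offsets. So Lemma 9 applies with
$$r=\ell!\,(2w)^\ell\ge(2\ell w/3)^\ell\ge(N/30)^\ell.\qquad∎$$

### 4.4 A Dichotomy

**Theorem 4.** *Let $\mathcal V$ be a class of regular languages that is closed under finite unions, left and right quotients by words, and inverse images under morphisms of free monoids.*

1. *If every language in $\mathcal V$ is pumpable, then for each care set in $\mathcal V$ the algorithm $L^{\mathrm{cert}}_\square$ with $\varepsilon=0$ finds a minimal separator using $N^{O(1)}$ queries.*
2. *Otherwise $\mathcal V$ contains a care set for which the optimal number of queries of a $0$-correct learner is $2^{\Theta(N)}$.*

*Proof.* Part 1 follows from Lemma 7 and Theorem 1(d).

For part 2, let $D\in\mathcal V$ be a language with $d$ residuals that is not pumpable, and let $p=d!$. There are words $u,x,v$ with $uv\in D$ and $ux^pv\notin D$. The words $x^p$ and $x^{2p}$ act alike on the minimal DFA of $D$, so $ux^{jp}v\notin D$ for all $j\ge1$.

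Let $\Gamma$ be any subset of the six letters of $D_*$. Consider the morphism that erases the letters of $\Gamma$ and sends the others to $x^p$. The inverse image of $\{y\mid uyv\in D\}$ under it is $\Gamma^*$, so $\Gamma^*\in\mathcal V$. Hence $D_*\in\mathcal V$, and Theorem 3 with $\varepsilon=0$ applies. ∎

## 5 Discussion

For regular instances, the number of validity queries in the theorem of [12] can be brought below $2dN$ without submitting any DFA with more than $N$ states. The total number of queries can be polynomial, singly exponential or $2^{\Theta(N\log N)}$, depending on the care set. In the instances of Theorem 3, both $L_1$ and $L_2$ have DFAs with $O(N)$ states. So the polynomial bound asked for in [12] fails for exact minimality, even for one fixed care set. It holds for every fixed regular care set once a fixed fraction of extra states is tolerated.

The lower bounds concern learners that, like $L^{\#}_\square$, must be correct on all regular instances. By Lemma 9(2) they also hold, up to one query, for learners that know $D$ but keep their hypotheses small. One of these two requirements is needed. A learner that knows $D$ and may submit DFAs with $dN$ states can learn $f$ exactly by Lemma 3 and then minimise it.

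As in [12], we have counted queries only. The searches for separators and certificates are not efficient, and we have not implemented the algorithm. Also, the exponent in Theorem 1(c) is exponential in $d$, and we do not know whether this is necessary.

Corollary 1 shows that $L^{\mathrm{cert}}_\square$ is polynomial on every regular care set on which this is possible. Finite relay depth is a sufficient condition, and Theorem 4 settles the question for closed classes. A structural description of the individual care sets that admit polynomial exact learning remains open.
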